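# When can a smooth method avoid ordinal violations in incomplete pairwise comparisons? An impossibility result for well-connected graphs

Claude

*Autonomous unpublished manuscript*

> "*Which weighting methods perform well with respect to the condition LOP?*"
>
> Csató and Rónyai (2016, Section 5), on linear order preservation

**Abstract.** The lexicographically optimal completion, followed by a standard weighting method, respects all preferences given by a connected directed acyclic graph. We ask whether a smooth procedure can do the same once the set of compared pairs is fixed. The only assumption on the procedure is that its weights have a nonzero derivative at the matrix whose known entries all equal one. On a $k$-connected comparison graph with $n$ items, such a method can avoid ordinal violations for every preference intensity only if some item misses $O(n/k)$ comparisons. If the method also reproduces consistent data, the bound becomes $(1+o(1))n/k$ as $k\to\infty$, which is asymptotically sharp. On a regular 6-connected graph with at least 29 items, a suitable method exists if and only if each item misses at most one comparison. When these conditions are not met, some preference is strictly reversed for all intensities close to one, and for all intensities if the method is linear.

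**MSC class:** 90B50, 91B08

**JEL classification number:** C44, D71

## 1 Introduction

Priorities are often derived from pairwise comparisons, most notably in the Analytic Hierarchy Process (Saaty, 1977). In many applications only some pairs are compared, and they are selected in advance. For instance, regular graphs have been recommended as questionnaire designs (Szádoczki et al., 2022), and they serve as the schedules of incomplete round-robin tournaments. Numerous techniques are available for the resulting incomplete matrices (Tekile et al., 2023; Csató and Bozóki, 2026).

If the preferences are equally strong and contain no cycle, the weights can be expected to respect them. Csató and Rónyai (2016) have shown by examples that the incomplete eigenvector and logarithmic least squares methods need not do so. Faramondi et al. (2020) repair the latter by adding ordinal constraints. Csató (2024) has proved that the lexicographically optimal completion of Ágoston and Csató (2024) needs no repair, and has raised two questions. Which other procedures share this property? Which restrictions on the graph would rescue the classical methods?

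This paper treats the two questions together for smooth methods. The comparison graph is fixed, and the method may be tailored to it. The method does not have to be anonymous or to minimise an inconsistency index. Its weights should only have a nonzero derivative at the matrix of ones.

Even this freedom is of little help. On a highly connected graph, ordinal violations can be avoided for all intensities only if some item is compared with almost all the others (Theorem 1). For regular 6-connected graphs with at least 29 items, the answer is exact: a smooth method of this kind exists only for the complete graph and the complete graph minus a perfect matching (Theorem 2). On any other such schedule, every nontrivial additive points system ranks a loser above its winner for some transitive set of results, however it accounts for the strength of the opponents (Corollary 1).

To our knowledge, the earlier negative results on this axiom concern particular methods. The impossibility theorems of Csató (2019) and Chèze and Fieux (2025) cover general ranking methods, but they use other axioms and specially constructed tournaments. The closest structural result comes from graph theory. If the weights are read from a single spanning tree, then no preference is ever reversed exactly when compared items are at distance at most two in the tree. In a 3-connected graph, such a tree has to be a star (Cai and Corneil, 1995). Theorem 1 shows that a similar rigidity holds for smooth methods in general.

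Section 2 introduces the setting, Section 3 presents the results, and Section 4 concludes. One asymptotic estimate is proved in the Appendix.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of items, where $n\ge3$.

### 2.1 Comparison graphs and acyclic preferences

**Definition 1.** *Incomplete pairwise comparison matrix*: A matrix $\mathbf A=[a_{ij}]$ with unit diagonal such that, for all $i\neq j$, either $a_{ij}=1/a_{ji}>0$ or both entries are missing. Its *comparison graph* $G$ has vertex set $N$ and an edge for each known pair.

The graph $G$ is fixed and connected. Denote by $H_i$ the set of items other than $i$ that are not compared with $i$, and let
$$\mu_i=|H_i|,\qquad \mu=\min_i\mu_i .$$
The graph is *regular* if all $\mu_i$ are equal. It is *$k$-connected* if $n>k$ and it remains connected after deleting fewer than $k$ items. By Menger's theorem, any two non-adjacent items of a $k$-connected graph are joined by $k$ internally disjoint paths.

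**Definition 2.** *CDAG-based matrix* (Csató, 2024): Take an acyclic orientation of $G$, which is a connected directed acyclic graph (CDAG), and an *intensity* $\alpha>1$. The associated matrix has $a_{ij}=\alpha$ for each arc $(i,j)$.

**Definition 3.** *Ordinal violation*: A weight vector $\mathbf w$ shows an ordinal violation for a CDAG-based matrix if $w_i\le w_j$ for some arc $(i,j)$.

### 2.2 Smooth weighting methods

Let $\mathcal X$ be the space of real skew-symmetric $n\times n$ matrices that vanish outside the edges of $G$. An incomplete matrix is identified with the point $x\in\mathcal X$ given by $x_{ij}=\log a_{ij}$ on the edges.

A *method on $G$* assigns a positive weight vector $\mathbf w(x)$ to every $x\in\mathcal X$. It may, but need not, complete the matrix first. Only the ratios of the weights matter, so we work with
$$f_i(x)=\log w_i(x)-\frac1n\sum_j\log w_j(x).$$

**Definition 4.** *Smoothness and responsiveness*: A method is *smooth* if $f$ is differentiable at $x=0$. A smooth method is *responsive* if this derivative is not the zero map. A method is *linear* if $f$ is linear.

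**Definition 5.** *Correctness*: A method is *correct* if $\mathbf w$ is proportional to the positive vector $\mathbf v$ whenever all known entries satisfy $a_{ij}=v_i/v_j$.

Every smooth and correct method is responsive. These definitions cover several familiar procedures.

- The incomplete logarithmic least squares method (Bozóki et al., 2010) minimises $\sum(x_{ij}-f_i+f_j)^2$ over the edges. It is linear and correct.
- The eigenvector method of Harker (1987) is smooth and correct.
- Take any completion that is differentiable at $0$ and completes consistent data consistently. Followed by the eigenvector or the row geometric mean method, it is smooth and correct.
- The score and the generalised row sum (Chebotarev, 1994), read as log-weights, are linear and responsive.

**Definition 6.** *Lexicographically optimal completion* (Ágoston and Csató, 2024): The inconsistency of a triad is $TI=\max\{a_{ij}a_{j\ell}a_{\ell i},\,1/(a_{ij}a_{j\ell}a_{\ell i})\}$. The lexicographically optimal completion minimises the largest value of $TI$, then the second largest, and so on. It is unique when $G$ is connected.

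### 2.3 Matrices of linear orders

A set of items is identified with its indicator vector, and an item with its singleton. For $\varphi,\psi\in\mathbb R^n$, define $\varphi\wedge\psi\in\mathcal X$ and $\nabla\varphi\in\mathcal X$ on the edges of $G$ by
$$(\varphi\wedge\psi)_{ij}=\varphi_i\psi_j-\varphi_j\psi_i,\qquad \nabla\varphi=\varphi\wedge N .$$
Thus $(\nabla\varphi)_{ij}=\varphi_i-\varphi_j$. For disjoint sets $P$ and $Q$, the matrix $P\wedge Q$ records that $P$ wins all its comparisons against $Q$.

The *matrix of a linear order* on $S\subseteq N$ has $x_{ij}=1=-x_{ji}$ if $i,j\in S$ are compared and $i$ precedes $j$. Its other entries are zero. The CDAG-based matrices are exactly the points $(\log\alpha)x$, where $x$ is the matrix of a linear order on $N$.

Let $\mathcal O(S)$ be the convex hull of the matrices of linear orders on $S$. For a nonempty set $R$, take the linear orders on $N$ in which the items of $R$ are consecutive, and replace the entries inside $R$ by zero. Let $\mathcal T(R)$ be the convex hull of these matrices. It describes the orders in which the items of $R$ are tied.

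Three facts will be used repeatedly.

- **(O1)** The sets $\mathcal O(S)$ and $\mathcal T(R)$ are symmetric about $0$, since orders can be reversed. In particular, they contain $0$.
- **(O2)** Let $S_1,\dots,S_r$ partition $S$, and let $y_a\in\mathcal O(S_a)$. Listing the blocks one after another gives $\sum_a y_a+\sum_{a<b}S_a\wedge S_b\in\mathcal O(S)$. Averaging with the opposite sequence of blocks gives $\sum_a y_a\in\mathcal O(S)$.
- **(O3)** We have $\mathcal O(N\setminus R)\subseteq\mathcal T(R)$. Moreover, $P\wedge Q\in\mathcal T(R)$ if each of $P$ and $Q$ either contains $R$ or is disjoint from it. This follows from the argument of (O2) with $R$ treated as one item, because $P\wedge Q$ corresponds to the successive blocks $P\setminus Q$, $P\cap Q$, $Q\setminus P$.

### 2.4 The research question

**Definition 7.** *Violation-free method and failure*: A method is *violation-free* on $G$ if it shows no ordinal violation for any acyclic orientation and any $\alpha>1$. It *fails* on $G$ if there are an acyclic orientation, an arc $(i,j)$ and a number $\alpha_0>1$ such that $w_i<w_j$ for all $1<\alpha<\alpha_0$.

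Failure requires a strict reversal, so it cannot be cured by breaking ties. If the ranking does not depend on $\alpha$, as for linear methods, then the reversal occurs for every $\alpha>1$.

We want to know on which graphs a smooth and responsive method can be violation-free, and on which graphs all such methods fail.

## 3 The main results

The starting point is the following theorem of Csató (2024, Theorem 1).

**Lemma 1.** *The lexicographically optimal completion, followed by the eigenvector or the row geometric mean method, is violation-free on every connected graph.*

### 3.1 Reduction to linear maps

From now on, $u:\mathcal X\to\mathbb R^n$ is a linear map with $\sum_i u_i=0$, and $F_{st}=u_s-u_t$. The map is *correct* if $F_{st}(\nabla\varphi)=\varphi_s-\varphi_t$ for all $s,t,\varphi$.

Let $\gamma=\gamma(u)$ be the smallest nonnegative number such that $F_{st}(x)\ge-\gamma$ whenever $x$ is the matrix of a linear order on $N$ whose orientation contains a directed path from $s$ to $t$. Hence $\gamma=0$ means that $u$ never strictly reverses an arc.

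Letting the intensity tend to one is a known way to linearise the eigenvector method (Tran, 2016). It applies to any smooth method.

**Lemma 2.**

*(a) If a smooth method does not fail on $G$, then its derivative $u$ at $0$ has $\gamma=0$. If the method is correct, so is $u$.*

*(b) If there is a correct linear map with $\gamma=0$, then $G$ admits a smooth, correct and violation-free method.*

*Proof.* (a) If $f(0)\ne0$, then $f_i(0)<f_j(0)$ on some edge. By continuity, any acyclic orientation containing $(i,j)$ then shows failure. Therefore $f(0)=0$, and $f(\theta x)=\theta u(x)+o(\theta)$ with $\theta=\log\alpha$. An arc with $u_i(x)<u_j(x)$ would again show failure. Correctness passes to the derivative, since a correct $f$ is linear on the matrices $\nabla\varphi$.

(b) Let $g(x)$ be the centred log-weights given by the lexicographically optimal completion and the row geometric mean. This method is correct, and it is violation-free by Lemma 1.

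Write $\|x\|=\max|x_{ij}|$. Filling the missing entries with ones gives $\log TI\le3\|x\|$ for all triads, so the lexicographically optimal completion satisfies the same bound. By induction along a path of $G$, the logarithms of its entries are at most $4n\|x\|$ in absolute value. Hence $g(x)=O(\|x\|)$, and
$$f(x)=\frac{u(x)+\|x\|^2g(x)}{1+\|x\|^2}$$
has derivative $u$ at $0$. It is correct. It is violation-free, because $u_i\ge u_j$ and $g_i>g_j$ on every arc. ∎

### 3.2 Tied items

In Sections 3.2 and 3.3, the graph is $k$-connected with $k\ge3$. Put
$$\varepsilon=\frac{2k}{(k-2)^2},\qquad \sigma_{st}=\tfrac12F_{st}(\nabla s-\nabla t),$$
and, for $s\neq t$,
$$b_{st}=\begin{cases}F_{st}(s\wedge t)+\gamma&\text{if $s$ and $t$ are compared,}\\ \varepsilon\,(\sigma_{st}+k\gamma/2)&\text{otherwise.}\end{cases}$$

The next lemma is the key step. It limits how far two tied items can be separated, even if they have not been compared. A single directed path is enough to force their order, and a linear map cannot give much influence to each of $k$ disjoint paths.

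**Lemma 3.** *If $s\ne t$ and $z\in\mathcal T(\{s,t\})$, then $F_{st}(z)\le b_{st}$. In particular, $b_{st}\ge0$.*

*Proof.* Write $F=F_{st}$ and $\Omega=N\setminus\{s,t\}$. If $s$ and $t$ are compared, then $-z+s\wedge t$ is a convex combination of matrices of linear orders containing the arc $(s,t)$. The claim follows.

Otherwise, take $k$ internally disjoint paths from $s$ to $t$. Partition $\Omega$ into $V_1,\dots,V_k$ so that $V_a$ contains the interior of the $a$th path. Define
$$m_a=\max_{y\in\mathcal O(V_a)}F(y),\qquad c(X)=F(s\wedge X+X\wedge t)\quad\text{for }X\subseteq\Omega .$$
Then $\sum_a c(V_a)=c(\Omega)=2\sigma_{st}$.

*Step 1: using one path.* Let $V_a\subseteq X\subseteq\Omega$ and $z'\in\mathcal T(X\cup\{s,t\})$. Let $y_a$ be the matrix of a linear order on $V_a$ that follows the $a$th path from $s$ to $t$. Replace the tied set by the successive blocks $s$, $X$, $t$. As in (O2), the matrix
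$$-z'+s\wedge X+X\wedge t+y_a$$
is a convex combination of matrices of linear orders in which this path is directed from $s$ to $t$. Consequently,
$$F(z')\le c(X)+m_a+\gamma. \tag{1}$$

*Step 2: bounding the numbers $m_a$.* Take $X=V_a$, and let $z'$ be the sum of the maximisers that define $m_b$ for $b\neq a$. This is allowed by (O2) and (O3), and gives $\sum_{b\ne a}m_b\le c(V_a)+m_a+\gamma$. Summation over $a$ yields
$$\sum_a m_a\le\frac{2\sigma_{st}+k\gamma}{k-2}. \tag{2}$$
Therefore,
$$\sum_a\bigl(c(V_a)+2m_a+\gamma\bigr)\le\frac{k(2\sigma_{st}+k\gamma)}{k-2}=(k-2)b_{st}. \tag{3}$$

*Step 3: averaging over the paths.* By convexity, we may assume that $z$ comes from a single order. In this order, let $U$ be the set of items that precede the tied pair, and $W$ the set of those that follow it.

Let $y$ be the matrix of the order on $\Omega$ that lists $W$ first and $U$ second, keeping their internal orders. With $\zeta=U-W$, we have
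$$\nabla\zeta=2\,U\wedge W+U\wedge\{s,t\}+\{s,t\}\wedge W,$$
so $z=y+\nabla\zeta$.

Denote by $y|_S$ the matrix that keeps only the entries of $y$ inside $S$. Let $\zeta_a$ equal $\zeta$ outside $V_a$ and zero on $V_a$. The same computation shows that $y|_{\Omega\setminus V_a}+\nabla\zeta_a$ lies in $\mathcal T(V_a\cup\{s,t\})$. So does $y|_{\Omega\setminus V_a}$, by (O3). Furthermore,
$$\sum_a y|_{\Omega\setminus V_a}=(k-2)y+\sum_a y|_{V_a},\qquad \sum_a\zeta_a=(k-1)\zeta,\qquad -F(y|_{V_a})\le m_a .$$
Apply (1) with $X=V_a$ to both families of matrices, sum over $a$, and use (3). This gives
$$F(y)+\frac{k-1}{k-2}F(\nabla\zeta)\le b_{st}\qquad\text{and}\qquad F(y)\le b_{st}.$$
The number $F(z)=F(y)+F(\nabla\zeta)$ is a convex combination of the two left-hand sides. Finally, $z=0$ gives $b_{st}\geq0$. ∎

### 3.3 Summation over all pairs

Define
$$\tau_j=u_j(\nabla j),\qquad \tau=\sum_j\tau_j,\qquad B=\sum_{s\ne t}b_{st}.$$
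All sums over pairs run over ordered pairs. The next lemma bounds $B$. For the least squares method, the identity $\tau=n-1$ in it is Foster's (1949) theorem on effective resistances.

**Lemma 4.**

*(a) If $\gamma=0$ and $u\ne0$, then $\tau>0$ and*
$$B=2\tau+\varepsilon\sum_s\sum_{t\in H_s}\sigma_{st}\le(2+\varepsilon n)\tau .$$

*(b) If $u$ is correct, then $\sigma_{st}=1$ for $s\neq t$, $\tau=n-1$, and $B\le n(n-1)\,\varepsilon\,(1+k\gamma/2)$.*

*Proof.* Expanding the sums and using $\sum_s u_s=0$ gives
$$\sum_{s\ne t}F_{st}(s\wedge t)=2\tau,\qquad \sum_{s\ne t}\sigma_{st}=n\tau .$$

(a) All $\sigma_{st}$ are nonnegative. For a missing pair, this follows from $b_{st}\ge0$. For a compared pair, it holds because $\nabla s$ is the average of the orders starting with $s$, and $-\nabla t$ is the average of the orders ending with $t$. This proves the formula and the bound for $B$, as well as $\tau\ge0$.

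Suppose that $\tau=0$, and take a compared pair $s,t$. Then $\sigma_{st}=0$, so $F_{st}$ vanishes on every order that starts with $s$ or ends with $t$. Exchanging two consecutive items in such an order shows that $F_{st}(i\wedge j)=0$ for each edge $\{i,j\}\ne\{s,t\}$. Now $F_{st}(\nabla s)=0$ gives $F_{st}(s\wedge t)=0$, too. Thus $u_s=u_t$ on all edges, and $u=0$, a contradiction.

(b) Correctness gives $\sigma_{st}=1$ and $\tau_j=1-1/n$. Every item has at least $k$ neighbours, and $\varepsilon k\ge2$. Hence the terms of $B$ without $\gamma$ sum to at most
$$2(n-1)+\varepsilon n(n-1-k)\le\varepsilon n(n-1).$$
The term with $\gamma$ is at most $\varepsilon k\gamma/2$ for each pair. ∎

We now apply Lemma 3 to orders built from the missing comparisons of $s$ and $t$. They are chosen so that most of the unknown coefficients of $u$ cancel in the sum. Let
$$\pi_j=\sum_s u_s(s\wedge j),\qquad \rho_j=\pi_j-\frac{\tau_j}{n-1}.$$
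Informally, $\rho_j$ measures how much the method relies on item $j$ as a benchmark. Note that
$$\sum_j\pi_j=\tau,\qquad\sum_j\rho_j=\frac{n-2}{n-1}\,\tau. \tag{4}$$

For $Y\subseteq N$, let $A_t=H_t\cap Y$ and $\nu=\sum_tA_t$. Thus $\nu_j=\mu_j$ on $Y$, and $\nu_j=0$ elsewhere. Put $\kappa=-\sum_t u_t(\nabla A_t)$ and
$$I=\sum_{j\in Y}\mu_j\pi_j-\kappa,\qquad J=(n-1)\kappa-\sum_{j\in Y}\mu_j\tau_j,\qquad K=\sum_s u_s(A_s\wedge\nu).$$

**Lemma 5.** *For every $Y\subseteq N$,*
$$I\le B,\qquad I+J\le B,\qquad 2(I+K)\le B,\qquad 2(I+J+K)\le B. \tag{5}$$
*Consequently,*
$$\sum_{j\in Y}\mu_j\rho_j\le B\qquad\text{and}\qquad \mu\,\frac{n-2}{n-1}\,\tau\le B. \tag{6}$$

*Proof.* For $s\neq t$, let $R=\{s,t\}$, $\Omega=N\setminus R$, $P=A_s\setminus\{t\}$ and $Q=A_t\setminus\{s\}$. Then $P,Q\subseteq\Omega$. Since $s\wedge A_s=t\wedge A_t=0$,
$$\begin{aligned}
R\wedge Q&=s\wedge A_t,\\
Q\wedge\Omega&=s\wedge A_t+\nabla Q,\\
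(P\cup R)\wedge(Q\cup R)&=s\wedge A_t-t\wedge A_s+A_s\wedge A_t,\\
(\Omega\setminus P)\wedge(\Omega\setminus Q)&=s\wedge A_t-t\wedge A_s+A_s\wedge A_t+\nabla Q-\nabla P .
\end{aligned}$$
By (O3) and Lemma 3, $F_{st}$ is at most $b_{st}$ on each of these four matrices.

Sum over all pairs. The terms with $s=t$ may be included, as $F_{ss}=0$. We obtain
$$\begin{aligned}
\sum_{s,t}F_{st}(s\wedge A_t)&=\sum_su_s(s\wedge\nu)-\sum_tu_t(N\wedge A_t)=I,\\
\sum_{s,t}F_{st}(\nabla Q)&=\sum_t\sum_{j\in A_t}\sum_{s\ne j}(u_s-u_t)(\nabla j)=\sum_t\sum_{j\in A_t}\bigl(-u_j-(n-1)u_t\bigr)(\nabla j)=J,\\
\sum_{s,t}F_{st}(A_s\wedge A_t)&=2\sum_su_s(A_s\wedge\nu)=2K .
\end{aligned}$$
Exchanging $s$ and $t$ shows that the terms $-t\wedge A_s$ contribute another $I$, and the terms $-\nabla P$ another $J$. This proves (5).

Finally, $\sum_{j\in Y}\mu_j\rho_j=I+J/(n-1)$ is a convex combination of $I$ and $I+J$. The second inequality of (6) follows from (4) with $Y=\{j:\rho_j>0\}$. ∎

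### 3.4 A construction from reference items

The positive results rest on one construction.

**Lemma 6.** *Let $R\subseteq N$ induce a connected subgraph, and let every other item have a neighbour in $R$. Suppose that every edge $\{s,t\}$ satisfies*
$$|R\cap(H_s\triangle H_t)|\le|R\cap\{s,t\}|,$$
*and that $s$ and $t$ have a common neighbour in $R$ in the case of equality. Then $G$ admits a smooth, correct and violation-free method.*

*Proof.* Define $u$ on $R$ by least squares from the comparisons inside $R$. For $i\notin R$, let $u_i$ be the average of $x_{ij}+u_j$ over the neighbours $j\in R$ of $i$. After centring, $u$ is linear and correct. The residual $r=x-\nabla u(x)$ satisfies $\sum_{j\in R}r_{ij}=0$ for every $i$.

Let $x$ be the matrix of a linear order, and let $M=r_{st}\geq0$ be the largest residual on an edge. For a common neighbour $j$ of $s$ and $t$, acyclicity gives
$$r_{st}+r_{tj}+r_{js}=x_{st}+x_{tj}+x_{js}\le1,$$
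so $r_{sj}-r_{tj}\ge M-1$. If there are $h$ common neighbours in $R$, then
$$0=\sum_{j\in R}(r_{sj}-r_{tj})\ge M\,|R\cap\{s,t\}|-M\,|R\cap(H_s\triangle H_t)|+(M-1)h. \tag{7}$$
The right-hand side is positive if $M>1$. Hence $M\le1$, and $u_i-u_j=1-r_{ij}\ge0$ on each arc. Lemma 2(b) completes the proof. ∎

### 3.5 The graphs that admit a smooth method

**Theorem 1.** *Let $k\ge3$ and $\varepsilon=2k/(k-2)^2$.*

*(a) If a smooth and responsive method does not fail on a $k$-connected graph, then*
$$\mu\le\frac{n-1}{n-2}\,(2+\varepsilon n).$$

*(b) If this method is also correct, then the diameter of the graph is at most $2+\varepsilon$, and*
$$\mu\le\bigl(1+Ck^{-1/3}\bigr)\frac nk$$
*for an absolute constant $C$.*

*(c) Every graph with $\mu=0$ admits a smooth, correct and violation-free method. For each $n>k$, so does some $k$-connected graph with $\mu=\lfloor n/(k+1)\rfloor-1$.*

*Proof.* (a) Apply Lemma 4(a) and (6) to the derivative given by Lemma 2(a).

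(b) Let $s$ and $t$ be at distance $D\ge3$. For $1\le\ell\le D-2$, let $S_\ell$ be the set of items whose distance from $s$ is between $1$ and $\ell$. This set contains all neighbours of $s$ and no neighbour of $t$. With $\Omega=N\setminus\{s,t\}$, it follows that $S_\ell\wedge\Omega=\nabla(S_\ell\cup\{s\})$. Correctness gives $F_{st}(S_\ell\wedge\Omega)=1$.

Consider the blocks $S_1,\,S_2\setminus S_1,\dots,\Omega\setminus S_{D-2}$. An edge inside $\Omega$ either stays in one block or joins consecutive blocks. Hence $\sum_\ell S_\ell\wedge\Omega\in\mathcal O(\Omega)$ by (O2), and Lemma 3 yields $D-2\le\varepsilon$. The bound on $\mu$ is proved in the Appendix.

(c) If an item is compared with all others, let $R$ consist of this item in Lemma 6.

For the second claim, let $R$ be a clique of $k+1$ items. Compare each remaining item with exactly $k$ members of $R$ and with nothing else, spreading the omissions over $R$ as evenly as possible. Adding a vertex with $k$ neighbours preserves $k$-connectivity, and $\mu=\lfloor n/(k+1)\rfloor-1$. The inequality of Lemma 6 reads $0\le2$ on the edges inside $R$. It reads $1\le1$ on the other edges, whose endpoints have a common neighbour in $R$. ∎

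Parts (b) and (c) show that $n/k$ is the exact asymptotic bound for correct methods when $k$ and $n/k$ are large. The diameter bound equals $8$, $4$ and $3$ for $k=3$, $4$ and $5$, and it equals $2$ for $k\ge6$.

Part (a) also applies to almost all graphs. Suppose that each pair is compared independently with a fixed probability $0<p<1$. With probability tending to one, any two items have at least $p^2n/2$ common neighbours, and $\mu\ge(1-p)n/2$. The connectivity is then linear in $n$, so the bound in (a) stays bounded. Hence every smooth and responsive method fails.

For regular graphs, the inequalities (5) give an exact answer.

**Theorem 2.** *Let $G$ be regular and 6-connected, with $n\ge29$. The following statements are equivalent.*

1. *Some smooth and responsive method does not fail on $G$.*
2. *Some smooth and responsive method is violation-free on $G$.*
3. *Each item misses at most one comparison.*

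*Proof.* The implication $2\Rightarrow1$ is clear.

$1\Rightarrow3$. Let $u$ be the derivative of the method. By Lemmas 2(a) and 4(a), $\gamma=0$ and $u$ can be rescaled so that $\tau=1$. Take $k=6$, so that $\varepsilon=3/4$, and take $Y=N$. Regularity gives $\nu_j=\mu$ for all $j$, hence
$$I=\mu-\kappa,\qquad J=(n-1)\kappa-\mu,\qquad K=-\mu\kappa .$$
Furthermore,
$$\sum_s\sum_{t\in H_s}\sigma_{st}=\sum_s\sum_{t\in H_s}u_s(\nabla s-\nabla t)=\mu+\kappa,$$
so $B=2+\frac34(\mu+\kappa)$. After multiplication by four, the inequalities (5) become
$$\mu-8\le7\kappa,\qquad (4n-11)\kappa\le3\mu+8, \tag{8}$$
$$5\mu-8\le(8\mu+11)\kappa,\qquad (8n-19-8\mu)\kappa\le3\mu+8. \tag{9}$$

Assume that $\mu\ge2$. Then $\kappa>0$ by (9). Since $4n-11\ge105$, (8) gives $15(\mu-8)\le3\mu+8$, so $\mu\le10$. Since $8n-19\ge213$, (9) now gives
$$(5\mu-8)(213-8\mu)-(8\mu+11)(3\mu+8)\le0 .$$
The left-hand side is concave in $\mu$. It equals $16$ at $\mu=2$ and $2128$ at $\mu=10$, so it is positive in between. This is a contradiction.

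$3\Rightarrow2$. Lemma 6 applies with $R=N$. ∎

**Example 1.** Consider a league of 36 teams in which everyone meets eight different opponents, as in the league phase of the UEFA Champions League. Suppose that the schedule is 6-connected. Here $\mu=27$, so (8) would require both $\kappa\ge19/7$ and $\kappa\le89/133$. Every smooth and responsive rating method therefore fails, even if it is designed after the schedule is known.

For points systems, the intensity plays no role. Call a ranking rule an *additive points system* if each of the two outcomes of every match awards a prescribed real number of points to every team, including the teams that do not play in it.

**Corollary 1.** *Let the schedule be regular and 6-connected, with $n\ge29$ and $\mu\ge2$. An additive points system either always gives all teams the same total, or gives some team strictly fewer points than a team it has beaten for some acyclic set of results.*

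*Proof.* Encode the results by $x_{ij}=\pm1$. The centred totals have the form $\mathbf p+u(x)$, with a constant vector $\mathbf p$ and a linear map $u$. Suppose that no strict reversal occurs. Applying this to an acyclic $x$ and to $-x$ gives $F_{ij}(x)\ge|p_i-p_j|$ on each arc of $x$. Thus the linear method $u$ does not fail, so $u=0$ by Theorem 2. Then $\mathbf p=0$ as well. ∎

If the design treats all items symmetrically, the connectivity assumption can be removed for correct methods.

**Corollary 2.** *A connected vertex-transitive graph with $n\ge767$ admits a smooth, correct and violation-free method if and only if it is a cycle or $\mu\le1$.*

*Proof.* A connected vertex-transitive graph of degree $d$ has connectivity at least $2(d+1)/3$ (Godsil and Royle, 2001, Theorem 3.4.2). If $d\ge7$, necessity follows from Theorem 2. If $d=3,4,5,6$, Theorem 1(b) bounds the diameter by $8,4,4,3$, respectively. Counting the items by their distance from a fixed one gives $n\le766,\,161,\,426,\,187$. If $d=2$, the graph is a cycle.

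Conversely, Lemma 6 covers $\mu\le1$. On a cycle, least squares divides the sum of $x$ around the cycle equally among the $n$ residuals. For the matrix of a linear order, this sum is at most $n-2$ in absolute value. All residuals are thus smaller than one, so no violation occurs. ∎

Finally, the unavoidable reversals are not small.

**Theorem 3.** *Let $G$ be $k$-connected with $k\ge3$, and suppose that*
$$\gamma_0=\Bigl(\frac{k-2}{k}\Bigr)^2\frac{\mu(n-2)}{n(n-1)}-\frac2k>0 .$$
*For every smooth and correct method, there is an acyclic orientation with a directed path from some item $s$ to some item $t$ such that $w_t/w_s\ge\alpha^{\gamma_0-o(1)}$ as $\alpha\downarrow1$. If the method is linear, then $w_t/w_s\ge\alpha^{\gamma_0}$ for all $\alpha>1$.*

*Proof.* The derivative $u$ is correct. Lemma 4(b) and (6) give $\mu(n-2)\le n(n-1)\varepsilon(1+k\gamma/2)$, that is, $\gamma\ge\gamma_0$. Choose $x$, $s$ and $t$ that attain $\gamma$, and use $f(\theta x)=\theta u(x)+o(\theta)$. The error term vanishes for a linear method. ∎

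If $k\to\infty$ and all degrees are $o(n)$, then $\gamma_0\to1$. The worse item can then outweigh the better one by almost the factor $\alpha$ that represents a stated preference.

## 4 Conclusions

The ordinal violations found by Csató and Rónyai (2016) are an instance of a general obstruction. On a highly connected graph, every smooth and responsive method fails unless some item is compared with almost all others. On such graphs, no completion that is differentiable and treats consistent data consistently can replace the lexicographically optimal one in Lemma 1. The lack of differentiability is therefore a necessary price of its guarantee, which strengthens the argument of Csató (2024) for using it.

The assumptions cannot simply be dropped.

- Smoothness is needed because of Lemma 1.
- Responsiveness is needed because the method $\|x\|^2g(x)$, with $g$ from the proof of Lemma 2, is smooth and violation-free on every connected graph.
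- Some connectivity is needed, as cycles show.
- For general smooth methods, failure can be guaranteed only at intensities close to one. A method may use least squares near $x=0$ and the lexicographically optimal completion elsewhere.

Several questions remain open. The constants 6 and 29 in Theorem 2 are not claimed to be optimal, and small regular designs deserve attention. For irregular graphs, Theorem 1 gives necessary conditions and Lemma 6 a sufficient one, but we have no combinatorial characterisation. It would also be interesting to know whether points systems that reward combinations of a bounded number of results can do better than additive ones.

## Appendix

We prove the bound on $\mu$ in Theorem 1(b). Let $u$ be correct with $\gamma=0$. Then $B\le\varepsilon n^2$ by Lemma 4(b), and $\sum_j\rho_j=n-2$ by (4). We may assume that $k$ is large, since bounded values of $k$ are covered by enlarging $C$.

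**An estimate for a missing pair.** Let $s$ and $t$ be non-adjacent, and use the notation of Lemma 3. We claim that
$$F(S\wedge t)\le1+\varepsilon\qquad\text{for all }S\subseteq\Omega. \tag{10}$$

For $Z\subseteq\Omega$, apply (1) with $X=Z\cup V_a$ and $z'=0$, and sum over $a$. Together with (2) and $c(\Omega)=2$, this gives
$$0\le(k-1)c(Z)+2+\frac2{k-2}.$$
Hence $c(Z)\ge-2/(k-2)\ge-\varepsilon$. Taking $Z=\Omega\setminus S$ yields
$$F(S\wedge t)+F(s\wedge S)=c(S)\le2+\varepsilon .$$
Correctness gives $F(\nabla S)=0$, so Lemma 3 implies
$$F(S\wedge t)-F(s\wedge S)=F(\Omega\wedge S)\le\varepsilon .$$
Adding the last two inequalities proves (10).

**The choice of $Y$.** Let $\delta=k^{-2/3}$ and $Y=\{j:\rho_j>0,\ \mu_j\le\delta n\}$. By (6), the sum of $\rho_j$ over the set $\{j:\rho_j>0,\ \mu_j>\delta n\}$ is at most $B/(\delta n)$. Since $n>k$,
$$\sum_{j\in Y}\rho_j\ge n-2-\frac{\varepsilon n}{\delta}=\bigl(1-O(k^{-1/3})\bigr)n. \tag{11}$$

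In the proof of Lemma 5, correctness gives $F_{st}(\nabla Q)=0$. Thus $J=0$ and $I=\sum_{j\in Y}\mu_j\rho_j$. The third inequality of (5) becomes
$$\sum_{j\in Y}\mu_j\rho_j\le\frac B2-K. \tag{12}$$

**The estimate of $K$.** We have $u_s=\frac1n\sum_tF_{st}$. The vector $\nu/(\delta n)$ lies in $[0,1]^n$, so it is a convex combination of indicator vectors. Therefore,
$$-K=\sum_su_s(\nu\wedge A_s)\le\delta\max_{S\subseteq N}\sum_{s\ne t}F_{st}(S\wedge A_s).$$

Let $\Omega=N\setminus\{s,t\}$ and $P=A_s\setminus\{t\}$, and let square brackets denote indicators. Then
$$S\wedge A_s=(S\cap\Omega)\wedge P+[t\in S]\;\{s,t\}\wedge P+[t\in A_s]\;(S\cap\Omega)\wedge t .$$
The first two terms contribute at most $b_{st}$ each, by Lemma 3. The third contributes at most $1+\varepsilon$ by (10), and it occurs for $\sum_{j\in Y}\mu_j\le\delta n^2$ pairs. Hence
$$-K\le2\delta B+(1+\varepsilon)\delta^2n^2 .$$

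Substituting this into (12) gives
$$\mu\sum_{j\in Y}\rho_j\le\Bigl(\frac\varepsilon2+2\delta\varepsilon+(1+\varepsilon)\delta^2\Bigr)n^2=\bigl(1+O(k^{-1/3})\bigr)\frac{n^2}{k}.$$
Together with (11), this proves $\mu\le(1+Ck^{-1/3})\,n/k$. ∎
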